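\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}

\title{Equivariance Halves the Critical Exponent for Learning\\ Long-Range Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to predict a local ground state expectation value of an unknown gapped Hamiltonian on $n$ sites in $D$ dimensions, with interactions decaying as $r^{-\alpha}$. \v{S}m\'id and Bondesan proved efficient learnability for $\alpha>2D$, showed that equivariance saves a factor $\log n$, and asked what happens for smaller $\alpha$. We find the critical exponent for two-body systems on a torus with uniformly distributed parameters, an extensive energy, and a unique ground state whose gap survives weak fields coupled to the observable. The answer depends on the symmetry. Without symmetry, a number of samples independent of $n$ suffices for $\alpha>D$, and $\Omega(n)$ labels of fixed accuracy are necessary in the worst case for every $\alpha<D$. With translation equivariance, a number independent of $n$ suffices for every $\alpha>D/2$, and $\Omega(n)$ labels are necessary for $\alpha\le D/2$. The equivariant guarantee covers non-commuting, non-summable interactions without Kac normalisation, and its proof uses no Lieb-Robinson bound. The lower bound without symmetry comes from a gapped spin system that transmits a collective fluctuation of $\Theta(n)$ parameters to a single qubit.
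\end{abstract}

\section{Introduction}

Ground states of many-body systems are expensive to prepare and to simulate. A machine learning (ML) model that predicts their properties is therefore useful only if it can be trained on few of them. For gapped short-range Hamiltonians, the number of samples needed was shown to be polynomial \cite{Huang}, then logarithmic \cite{Lewis,Onorati}, and then constant \cite{Wanner} in the system size. The last two results use the fact that a local observable depends mostly on nearby parameters.

Many atomic and molecular systems instead have interactions that decay as a power law $r^{-\alpha}$. \v{S}m\'id and Bondesan \cite{SB} extended the logarithmic guarantee to $\alpha>2D$. They also introduced equivariant families, in which translating the sites has the same effect as translating the parameters. For these they removed the logarithm, and later showed that one ground state can supply the training data \cite{SB2}. Their estimates diverge as $\alpha\to2D$, and their simulations of a chain with $\alpha=1.5$ hint at a linear growth of the sample complexity. They left the range $\alpha\le2D$ as an open problem.

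The locality theory of long-range systems has since advanced, mostly for summable interactions, $\alpha>D$. Building on the Lieb-Robinson bound of \cite{HK}, Wang and Hazzard \cite{WH} had shown that for $\alpha>D$ the effect of one local perturbation decays with a gap-dependent power of the distance. Recent results on truncating interaction tails \cite{Li} and on strong distant perturbations \cite{Capel} also assume summability. Lemm and Wessel \cite{LW} treat every $\alpha>0$ when the terms commute, and note that no general bound is known for $\alpha\le D$. This range contains dipolar interactions in three dimensions and Coulomb interactions along a chain.

In this work we determine how far the exponent in \cite{SB} can be lowered, under the assumptions listed in Section \ref{sec:problem}. Our contributions are the following.
\begin{itemize}
\item We prove that gapped two-body systems are \emph{local on average over sites and parameters for every $\alpha>D/2$}. For equivariant systems this gives a sample complexity independent of the system size.
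\item We construct gapped systems without symmetry that need \emph{$\Omega(n)$ samples for every $\alpha<D$}. For $D/2<\alpha<D$, equivariance therefore reduces the sample complexity from at least linear to constant.
\item We construct equivariant gapped systems that need \emph{$\Omega(n)$ samples at $\alpha=D/2$}, so the first result is sharp.
\end{itemize}

\subsection{Summary of main results}

\subsubsection{Learning problem}\label{sec:problem}

We consider the two-body Hamiltonians $H(x)=\sum_ih_i(x_i)+\sum_{i<j}h_{ij}(x_{ij})$ of \cite{SB} on a torus, and a geometrically local observable $O$. The learner knows the lattice but not the Hamiltonian. It receives pairs $(x,y)$, where $x$ is uniformly random and $y$ is within $\epsilon_2$ of the ground state expectation value of $O$.

We assume that the ground state is unique and its energy is extensive. We also assume that the gap stays open under weak fields coupled to the translates of $O$. If $H$ is affine in $x$ and $O$ is the operator multiplying one of the parameters, this only asks for a gap on a slightly larger cube of parameters. We call such systems \emph{admissible}.

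The result of \cite{SB} for $\alpha>2D$ needs no such fields, and it is stated for arbitrary distributions, $k$-body terms and observables that are not geometrically local. Our upper bounds do not have this generality. For $\alpha<D$, some restriction on the distribution is unavoidable (Proposition \ref{prop:correlated}).

\subsubsection{Theoretical guarantees}

\begin{theorem}[Theorems \ref{thm:upper} and \ref{thm:lower}, informal]
Fix a sufficiently small prediction error $\epsilon$ and the label accuracy $\epsilon_2=\epsilon/4$. The worst-case number of samples needed to learn admissible systems scales as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $\alpha\le D/2$ & $D/2<\alpha<D$ & $\alpha=D$ & $\alpha>D$\\\hline
translation equivariant & $\Omega(n)$ & $\cO(1)$ & $\cO(1)$ & $\cO(1)$\\
no symmetry & $\Omega(n)$ & $\Omega(n)$ & open & $\cO(1)$
\end{tabular}
\end{center}
Each entry $\cO(1)$ is achieved by a linear model on local Fourier features, with $2^{\cO(\epsilon^{-2}\log(1/\epsilon))}$ samples for root mean square (RMS) error $\epsilon$.
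\end{theorem}

For comparison, the bound of \cite{SB} is $2^{\cO(\epsilon^{-\omega}\log(1/\epsilon))}$. There $\omega$ diverges as $\alpha\to2D$, and $\omega\approx10.4$ for a chain with $\alpha=3$ \cite{SB2}.

\begin{proof}[Proof strategy]
For $\alpha\le D$ we cannot rely on a light cone, so the upper bound is a static argument. The gap and a sum rule show that expectation values respond strongly to the parameters in only a few directions. Next we cut the lattice into boxes. For $\alpha>D/2$ the boxes interact through a mean field that lies close to a space of small dimension. A variational argument then shows that, once the parameters in a region are fixed, the possible profiles of expectation values there form a set of small width. Pisier's inequality combines these two facts into a bound on the conditional variance. This gives locality at most sites, and equivariance makes all sites alike.

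Without symmetry there can be exceptional sites. We produce one with a chain of blocks of doubling size, which acts as a rigid lever. A rotation of the largest block by an angle of order $n^{-1/2}$ turns the qubit at the other end by an angle of order one. For $\alpha<D$ the couplings can be strong enough to keep the lever gapped.
\end{proof}

Several ingredients come from earlier work. Bounding fluctuations by a double commutator is the standard sum rule argument; see \cite{KAAV} for such bounds without geometry. Mean-field approximations for couplings of small Hilbert--Schmidt norm appear in \cite{BM}, and the width of a set of gradients is used in \cite{Eldan}. Probing a system with random fields follows \cite{AW}. The lever is modelled on the product ground states of the XXZ kink Hamiltonian \cite{ASW,GW}, and the proof of Lemma \ref{lem:isinggap} adapts the convexity argument of \cite{BB}.

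\subsection{Outline of the paper}

Section \ref{sec:qi} proves the locality bounds. Section \ref{sec:ml} turns them into learning guarantees and states the lower bounds. Section \ref{sec:examples} constructs the hard systems. Appendix \ref{app:tech} lists the standard inequalities that we use, and Appendix \ref{app:gap} proves the gap of the equivariant example.

\section{Quantum information bounds}\label{sec:qi}

\subsection{Setup and notation}

Let $\Lambda=(\mathbb Z/\ell\mathbb Z)^D$, with $n=\ell^D$ sites and $b$ qubits per site. We write $d$ for the sup-distance on the torus, $\mathcal B_R(i)$ for the ball of radius $R$ around $i$, and $\diam(I)=1+\max_{i,j\in I}d(i,j)$. The Hamiltonian is
\begin{equation}
H(x)=\sum_{I\subseteq\Lambda,\ 1\le|I|\le2}h_I(x_I),\qquad x_I\in[-1,1]^q,
\end{equation}
where $h_I$ is Hermitian, traceless, supported on $I$ and continuously differentiable. It may be constant in $x_I$. The observable $O$ is Hermitian, supported in $\mathcal B_{r_0}(0)$, and has $\|O\|\le1$. Its translate to site $i$ is $O_i$. The system is \emph{admissible with exponent $\alpha$} if for all $x$:
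\begin{itemize}
\item[(A1)] $\|h_I\|$ and $\|\nabla h_I\|$ are at most $g\diam(I)^{-\alpha}$.
\item[(A2)] The ground state energy satisfies $E(x)\ge-\kappa n$.
\item[(A3)] Whenever all $|\lambda_i|\le\lambda_0$, the operator $H(x)+\sum_i\lambda_iO_i$ has a unique ground state and a gap at least $\gamma$.
\end{itemize}
The system is \emph{equivariant} if $h_{I+j}(\cdot)$ is the translate of $h_I(\cdot)$ for all $I$ and $j$. The letters $C$ and $c$ denote positive constants that depend only on $D,\alpha,b,q,r_0,g,\kappa,\gamma,\lambda_0$.

Let $\psi$ be the ground state of $H(x)$. We write $\av A=\langle\psi,A\psi\rangle$, $\tilde A=A-\av A$ and $f_i(x)=\av{O_i}$. Unless stated otherwise, $x$ is uniformly distributed. We measure the dependence of $f_i$ on distant parameters by
\begin{equation}
V_i(R)=\E\,\Var\big(f_i\,\big|\,(x_I)_{I\subseteq\mathcal B_R(i)}\big).
\end{equation}
This is the mean square error of the best predictor that sees only the parameters within distance $R$ of $i$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2,\|\cdot\|_4$ are Schatten norms. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms.

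\subsection{Locality for power laws with $\alpha>D/2$}

\begin{theorem}\label{thm:local}
Consider an admissible system with $\alpha>D/2$, not necessarily equivariant. Let $\beta=\min(\alpha-D/2,1/4)$ and $\theta=\beta^2/(32D)$. Then, for all $x$ and all $R\ge1$,
\begin{equation}
\frac1n\sum_i|\nabla f_i(x)|^2\le C,\qquad \frac1n\sum_iV_i(R)\le CR^{-\theta}.
\end{equation}
\end{theorem}

Lowering $\alpha$ only weakens (A1), so we take $\alpha=D/2+\beta$ in this subsection.

\subsubsection{Sum rule and response matrix}

Let $\sigma_u$ run over the non-identity Pauli strings supported on a single site. There are $p=4^b-1$ of them per site. Write
\begin{equation}
H=H_1+H_2,\qquad H_1=\sum_ua_u\sigma_u,\qquad H_2=\frac12\sum_{u,v}J_{uv}\sigma_u\sigma_v,
\end{equation}
where $J$ is symmetric and couples only distinct sites. Put $m_u=\av{\sigma_u}$. Let $\mathcal D_X$ be the average over conjugation by all Pauli strings on $X\subseteq\Lambda$, and define the local energy $e_i=1+\av{\mathcal D_{\{i\}}H-H}\ge1$. The $e_i$ can grow with $n$, but their average cannot.

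\begin{lemma}\label{lem:energy}
We have $\sum_ie_i\le Cn$ and $|a+Jm|_1\le Cn$. If $A$ is Hermitian and supported on a set $X$ of bounded size, then $\av{A(H-E)A}\le C\|A\|^2\sum_{i\in X}e_i$.
\end{lemma}
\begin{proof}
Conjugate every site by an independent, uniformly random non-identity Pauli string. The resulting state has energy $-\av{H_1}/p+\av{H_2}/p^2\ge E$. Substituting $\av{H_1}=E-\av{H_2}$ gives $\av{H_2}\ge pE$. Hence, by (A2),
\[
\sum_i(e_i-1)=-E-\av{H_2}\le(p+1)\kappa n .
\]
Next, replace the state of the site $i$ carrying $\sigma_u$ by $2^{-b}(1\pm\sigma_u)$. The energy changes by $e_i-1\pm(a+Jm)_u$, which must be non-negative. So $|(a+Jm)_u|\le e_i$.

Finally, expand $A$ in Pauli strings $P$ on $X$. Since $H-E\ge0$, the Cauchy--Schwarz inequality gives
\[
\av{A(H-E)A}\le\|A\|^2\sum_P\av{P(H-E)P}=4^{b|X|}\|A\|^2\av{\mathcal D_XH-H}.
\]
The operator $\mathcal D_XH-H$ differs from $\sum_{i\in X}(\mathcal D_{\{i\}}H-H)$ only by the part of $H_2$ inside $X$, which is bounded.
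\end{proof}

Call a family of Hermitian operators $A_u$, supported on sets $X_u$, \emph{tame} if $|X_u|\le C$ and $\sum_{u:X_u\ni i}\|A_u\|^2\le C$ for every site $i$. The $\sigma_u$ and the $O_i$ are tame. Because $2\alpha>D$, so are the partial derivatives of the $h_I$. For a tame family define the real symmetric matrices
\begin{equation}
\Gamma_{uv}=\re\av{\tilde A_u\tilde A_v},\qquad M_{uv}=\re\av{A_u(H-E)A_v}=\tfrac12\av{[A_u,[H,A_v]]}.
\end{equation}
The gap gives the sum rule $0\le\gamma\Gamma\le M$.

\begin{lemma}\label{lem:cov}
For every tame family, $\Tr M\le Cn$ and $\|\Gamma\|_2^2\le Cn$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma \ref{lem:energy}. Put $w_u=\|A_u\|$. Let $T$ be the matrix that keeps the entries of $M$ with $X_u\cap X_v=\emptyset$. Only terms joining $X_u$ to $X_v$ contribute to these entries, so
\begin{equation}\label{eq:T}
|T_{uv}|\le Cw_uw_v\sum_{i\in X_u,\,j\in X_v}d(i,j)^{-\alpha},\qquad \|T\|_2^2\le C\sum_{i\ne j}d(i,j)^{-2\alpha}\le Cn .
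\end{equation}
For overlapping supports, positivity of $M$ gives
\[
|\Gamma_{uv}M_{uv}|\le w_uw_v\sqrt{M_{uu}M_{vv}}\le\tfrac12(w_v^2M_{uu}+w_u^2M_{vv}),
\]
and these terms sum to at most $C\Tr M$. Therefore
$\gamma\|\Gamma\|_2^2\le\Tr(\Gamma M)\le Cn+C\sqrt n\,\|\Gamma\|_2$, which proves the second bound.
\end{proof}

Let $\chi(x)$ be the Jacobian of $f=(f_i)_i$, so that its $i$th row is $\chi_i=\nabla f_i$.

\begin{lemma}\label{lem:jac}
We have $\|\chi\|_2^2\le Cn$. For every $K\ge1$ there is a decomposition $\chi=\chi'+\chi''$ with
\begin{equation}
\|\chi'\|\le K,\qquad\sum_i|\chi''_i|\le CK^{-\beta/(2D)}n .
\end{equation}
\end{lemma}
\begin{proof}
Regard the Hilbert space as a real one, with scalar product $\re\langle\cdot,\cdot\rangle$. Let $\mathsf O$ be the matrix with columns $\tilde O_i\psi$. Let $\mathsf H$ have the columns $\tilde A\psi$, where $A$ runs over the partial derivatives of $H$. First order perturbation theory gives
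\[
\chi=-2\,\mathsf O^T(H-E)^{-1}\mathsf H,
\]
with the inverse taken on the excited states. The Gram matrices of $\mathsf O$ and $\mathsf H$ are the matrices $\Gamma$ of the two families. From now on $\Gamma$, $M$ and $T$ refer to the family $(O_i)$. H\"older's inequality and Lemma \ref{lem:cov} give, for any orthogonal projector $\Pi$ on $\R^n$,
\begin{equation}\label{eq:holder}
\|\Pi\chi\|_2^2\le\frac4{\gamma^2}\|\mathsf O\Pi\|_4^2\|\mathsf H\|_4^2\le C\sqrt n\,\|\Pi\Gamma\Pi\|_2 .
\end{equation}
The choice $\Pi=1$ proves the first claim.

Let $\chi''$ be the part of the singular value decomposition of $\chi$ with singular values above $K$. Its rank is at most $Cn/K^2$. The set $S=\{i:M_{ii}>\sqrt K\}$ has at most $Cn/\sqrt K$ elements, so
\[
\sum_{i\in S}|\chi_i''|\le\sqrt{|S|}\,\|\chi\|_2\le CK^{-1/4}n .
\]
Set the rows of $\chi''$ in $S$ to zero, and let $\Pi$ project onto the range of the resulting matrix. Then $\sum_{i\notin S}|\chi_i''|^2\le\|\Pi\chi\|_2^2$. Each $O_i$ overlaps boundedly many others, so $M\le C\diag(M_{ii})+T$. Vectors in the range of $\Pi$ vanish on $S$, and hence
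\[
0\le\gamma\Pi\Gamma\Pi\le C\sqrt K\,\Pi+\Pi T\Pi .
\]
Split $T$ at the distance $d(i,j)=K^{1/D}$. By \eqref{eq:T} and Cauchy--Schwarz, the near part has absolute row sums, and thus operator norm, at most $C\sqrt K$. The far part has Hilbert--Schmidt norm at most $CK^{-\beta/D}\sqrt n$. Since $\|\Pi\|_2\le C\sqrt n/K$, we obtain $\|\Pi\Gamma\Pi\|_2\le CK^{-\beta/D}\sqrt n$. Now \eqref{eq:holder} and Cauchy--Schwarz give $\sum_{i\notin S}|\chi_i''|\le CK^{-\beta/(2D)}n$.
\end{proof}

\subsubsection{Mean fields between boxes}

Let $L\le\ell$ be an integer, large enough that
\[
\eta=L^{-\beta/4}\le\min(\lambda_0,1/2).
\]
Partition $\Lambda$ into boxes with sides in $[L,2L)$. Call a pair $I$ \emph{crossing} if its sites lie in different boxes. Among the pairs with a given displacement of length $r$, a fraction at most $Dr/L$ are crossing. As $2\beta<1$,
\begin{equation}\label{eq:cross}
\sum_{I\text{ crossing}}\diam(I)^{-2\alpha}\le Cn\sum_{r\ge1}\min(1,r/L)\,r^{-1-2\beta}\le C\eta^8n .
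\end{equation}
Write the sum of the crossing terms as $\sum_u\hat a_u\sigma_u+\frac12\sum_{u,v}W_{uv}\sigma_u\sigma_v$, so that $\|W\|_2\le C\eta^4\sqrt n$. The mean field that the boxes exert on each other is $\mu(x)=\hat a+Wm$. It need not be small, but it is nearly confined to a small set.

\begin{lemma}\label{lem:net}
There are a set $\mathcal G$ of parameters with $\Pr(x\notin\mathcal G)\le C\eta^2$ and a finite set $\mathcal N\subset\R^{pn}$ with $\log|\mathcal N|\le C\eta^2n$, such that for every $x\in\mathcal G$ some $\nu\in\mathcal N$ satisfies $|\mu(x)-\nu|_1\le C\eta^2n$.
\end{lemma}
\begin{proof}
Define
\[
\Delta(x)=\max_{y,y'\in\{\pm1\}^{pn}}y\cdot\big(\hat a-\E\hat a+(W-\E W)y'\big)\ \ge\ |\mu(x)-\E\hat a-(\E W)m|_1 .
\]
For fixed $y,y'$, the quantity being maximised is a sum of independent centred variables. There is one for each crossing $I$, and it is bounded by $C\diam(I)^{-\alpha}$. Lemma \ref{lem:tools}(a) and \eqref{eq:cross} give $\E\Delta\le C\eta^4n$. By Markov's inequality, $\mathcal G=\{\Delta\le\eta^2n\}$ has the required probability.

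Let $\mathcal V$ be spanned by the eigenvectors of $\E W$ whose eigenvalues exceed $\eta^2$ in modulus. Then $\dim\mathcal V\le C\eta^4n$. The component of $(\E W)m$ orthogonal to $\mathcal V$ has Euclidean norm at most $\eta^2\sqrt{pn}$. So for $x\in\mathcal G$, the vector $\mu(x)$ is within $\ell_1$ distance $C\eta^2n$ of the affine space $\E\hat a+\mathcal V$.

Each entry of $\mu$ differs from that of $a+Jm$ by at most $CL^D$. Hence $|\mu|_1\le CL^Dn$ by Lemma \ref{lem:energy}. Let $\mathcal N$ be an $\eta^2n$-net, in the $\ell_1$ norm, of the points of the affine space with norm at most $CL^Dn$. The volume bound gives $\log|\mathcal N|\le C\eta^4n\log(CL^D/\eta^2)\le C\eta^2n$.
\end{proof}

For a box $B$, let $H_B$ be the sum of the terms with $I\subseteq B$, and let $x_B$ be their parameters. Put $B^\circ=\{i:\mathcal B_{r_0}(i)\subseteq B\}$. For a union $U$ of boxes, put $x_U=(x_B)_{B\subseteq U}$ and $U^\circ=\bigcup_{B\subseteq U}B^\circ$. Let $f^\circ$ be the vector $f$ with its entries outside $U^\circ$ set to zero.

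\begin{prop}\label{prop:width}
Fix $U$ and a value of $x_U$. Let $\mathcal F$ be the set of vectors $f^\circ(x)$ over all $x\in\mathcal G$ with this value of $x_U$, or $\mathcal F=\{0\}$ if there are none. For $z$ uniform in $\{\pm1\}^n$,
\begin{equation}
\E_z\sup_{y\in\mathcal F}z\cdot y\le C\eta n .
\end{equation}
\end{prop}
\begin{proof}
Consider the operator
\[
G_B(\nu,\lambda)=H_B+\sum_{u\in B}\nu_u\sigma_u+\sum_{i\in B^\circ}\lambda_iO_i,
\]
and let $\mathcal E_B(\nu,\lambda)$ be its ground state energy. Let $G$ and $\mathcal E$ be the sums of these over $B\subseteq U$. Then $\mathcal E$ is the ground state energy of $G$, and both depend on $x$ only through $x_U$.

Take $\lambda$ supported on one set $B^\circ$, and let $E(x,\lambda)$ be the ground state energy of $H(x)+\sum_i\lambda_iO_i$. As a trial state, use the product of a ground state of $G_B(\mu(x),\lambda)$ with the reduced state of $\psi$ outside $B$. The terms outside $B$ keep their expectation values, and we get
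\begin{equation}\label{eq:trial}
\av{G_B(\mu(x),0)}-\mathcal E_B(\mu(x),\lambda)\le E(x)-E(x,\lambda)+\sum_{u\in B,\,v\notin B}|W_{uv}\Gamma_{uv}|,
\end{equation}
where $\Gamma$ is the covariance matrix of the $\sigma_u$.

By (A3) and second order perturbation theory, $\partial_{\lambda_i}^2E(x,\lambda)\ge-2/\gamma$. Put $\lambda_i=\eta z_i$ on $B^\circ$ and average over one sign at a time. This gives $\E_zE(x,\lambda)\ge E(x)-\eta^2|B|/\gamma$. The last terms in \eqref{eq:trial} sum over all boxes to at most $\|W\|_2\|\Gamma\|_2\le C\eta^4n$, by Lemma \ref{lem:cov}.

We now sum \eqref{eq:trial} over $B\subseteq U$. Both $G$ and $\mathcal E$ are $1$-Lipschitz in $\nu$ for the $\ell_1$ norm. So for $x\in\mathcal G$ we may replace $\mu(x)$ by the point $\nu\in\mathcal N$ of Lemma \ref{lem:net}:
\[
\av{G(\nu,0)}\le\E_{z'}\mathcal E(\nu,\eta z')+C\eta^2n .
\]
On the other hand, using $\psi$ as a trial state gives $\mathcal E(\nu,-\eta z)\le\av{G(\nu,0)}-\eta\,z\cdot f^\circ(x)$ for every $z$. Together these imply
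\[
\eta\,z\cdot f^\circ(x)\le\max_{\nu\in\mathcal N}\big[\E_{z'}\mathcal E(\nu,\eta z')-\mathcal E(\nu,-\eta z)\big]+C\eta^2n .
\]
The right side depends only on $z$ and $x_U$. Each bracket has mean zero, and it changes by at most $2\eta$ when one sign is flipped. By Lemma \ref{lem:tools}(a), the maximum has expectation at most $\eta\sqrt{2n\log|\mathcal N|}\le C\eta^2n$.
\end{proof}

\subsubsection{From small width to locality}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The gradient bound is the first claim of Lemma \ref{lem:jac}. The bound on $V_i(R)$ is trivial for bounded $R$ and for $R\ge\ell$. Otherwise we use the boxes above with $L=\lfloor R/2\rfloor$.

Fix $U$ and $x_U$, and let $\E'$ and $\Pr'$ refer to the remaining parameters. Put $\Psi(v)=\sup_{y\in\mathcal F}y\cdot v$. Then
\begin{equation}\label{eq:var}
\sum_{i\in U^\circ}\Var(f_i\,|\,x_U)=\E'\big[f^\circ\cdot(f-\E'f)\big]\le\E'\,\Psi(f-\E'f)+4n\,{\Pr}'(x\notin\mathcal G).
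\end{equation}
Let $\xi$ denote a standard Gaussian vector of the appropriate dimension. Proposition \ref{prop:width} and Lemma \ref{lem:tools}(b), with $t=\eta^{-1/2}$, give $\E\Psi(\xi)\le C\sqrt\eta\,n$. By Lemma \ref{lem:tools}(c),
\[
\E'\,\Psi(f-\E'f)\le\frac\pi2\,\E'\,\E_\xi\Psi(\chi P\xi),
\]
where $P=P(x)$ is diagonal with entries in $[0,1]$. We insert the decomposition of Lemma \ref{lem:jac}. The function $\Psi$ is subadditive and at most $|\cdot|_1$, so Lemma \ref{lem:tools}(b) gives
\[
\E_\xi\Psi(\chi P\xi)\le K\,\E\Psi(\xi)+\sum_i|\chi_i''|\le C\big(K\sqrt\eta+K^{-\beta/(2D)}\big)n .
\]
For $K=\eta^{-1/4}$ this is at most $C\eta^{\beta/(8D)}n=CL^{-\theta}n$. Average \eqref{eq:var} over $x_U$, and use Lemma \ref{lem:net} and $|U\setminus U^\circ|\le Cn/L$. For every $U$ we obtain
\begin{equation}\label{eq:U}
\sum_{i\in U}\E\Var(f_i\,|\,x_U)\le CL^{-\theta}n .
\end{equation}

It remains to pass from $U$ to a single box. Divide the parameters into independent groups: one group $x_B$ for each box, and one more for all crossing terms. Let $f_i=\sum_{\mathcal A}f_i^{\mathcal A}$ be the orthogonal decomposition over sets $\mathcal A$ of groups \cite{ES}. Then $\E\Var(f_i\,|\,x_U)$ is the sum of $\E|f_i^{\mathcal A}|^2$ over those $\mathcal A$ that contain a group not in $x_U$.

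Include each box in $U$ independently with probability $1/2$, and let $B(i)$ be the box of $i$. If $\mathcal A$ contains a group other than $x_{B(i)}$, then $\E|f_i^{\mathcal A}|^2$ appears on the left of \eqref{eq:U} with probability at least $1/4$. Hence $\sum_i\E\Var(f_i\,|\,x_{B(i)})\le CL^{-\theta}n$. The theorem follows because $B(i)\subseteq\mathcal B_R(i)$.
\end{proof}

\subsection{Locality for power laws with $\alpha>D$}

For summable interactions no average over sites is needed. This follows by adding the sum rule to the subharmonicity argument of \cite{WH}.

\begin{prop}\label{prop:summable}
Assume (A1) with $\alpha>D$, and (A3) at $\lambda=0$. Then $|\nabla f_0|\le C$, and $V_0(R)\le CR^{-c}$ for $R\ge1$.
\end{prop}
\begin{proof}
For a unit vector $y$ in parameter space, put $A=y\cdot\nabla H$ and $w_i=\sum_{I\ni i}|y_I|\diam(I)^{-\alpha}$. Cauchy--Schwarz gives $\sum_iw_i^2\le C$. By the sum rule and summability,
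\[
\gamma\av{\tilde A^2}\le\tfrac12\|[A,[H,A]]\|\le C\sum_{i,j}w_iw_j(1+d(i,j))^{-\alpha}\le C .
\]
It follows that
\[
\Xi(\omega)=\av{\tilde O(H-E-\omega)^{-1}\tilde A}+\av{\tilde A(H-E+\omega)^{-1}\tilde O}
\]
is analytic and bounded by $C$ for $|\re\omega|\le\gamma/2$. Since $y\cdot\nabla f_0=-\Xi(0)$, the gradient is bounded.

Now let $y$ be supported on the terms with $I\not\subseteq\mathcal B_R(0)$. Then $w_i\le CR^{D/2-\alpha}$ whenever $d(0,i)\le R/2$. For $\alpha>D$, the bound of \cite{HK} states that
\[
\|[O(t),A']\|\le C\|A'\|e^{v|t|}(1+d(0,X))^{-\alpha}
\]
for $A'$ supported on a set $X$ of at most two sites, where $O(t)=e^{itH}Oe^{-itH}$ and $v\le C$. Using summability for $d(0,i)\le R/2$ and Cauchy--Schwarz for the other sites, we get
\[
\|[O(t),A]\|\le Ce^{v|t|}\sum_iw_i(1+d(0,i))^{-\alpha}\le Ce^{v|t|}R^{D/2-\alpha}.
\]
In the upper half plane, $\Xi(\omega)=i\int_0^\infty e^{i\omega t}\av{[O(t),A]}\,dt$. So $|\Xi|\le CR^{D/2-\alpha}$ on the top side of the rectangle $|\re\omega|\le\gamma/2$, $|\operatorname{Im}\omega|\le v+1$. This side has harmonic measure at least $c$ as seen from $0$, and $\log|\Xi|$ is subharmonic. Hence $|\Xi(0)|\le CR^{-c}$. This bounds the gradient of $f_0$ in the distant parameters, and the Poincar\'e inequality on the cube gives the claim.
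\end{proof}

\section{Machine learning model and sample complexity bounds}\label{sec:ml}

The data are pairs $(x^{(j)},y^{(j)})$, $j=1,\dots,N$. The $x^{(j)}$ are independent and uniform, and $|y^{(j)}-f_0(x^{(j)})|\le\epsilon_2$. The RMS error of a predictor $h$ is $\|h-f_0\|_{L^2}$.

\subsection{Generalisation bound}

For a multi-index $k$ of non-negative integers, let
\[
\varphi_k(x)=\prod_{a:k_a>0}\sqrt2\cos\big(\pi k_a(x_a+1)/2\big).
\]
These functions form an orthonormal basis. Let $\mathcal K$ consist of the multi-indices with $\sum_ak_a\le t$ that involve only the $x_I$ with $I\subseteq\mathcal B_R(0)$. Following the low-degree algorithm of \cite{LMN}, we use the model
\begin{equation}\label{eq:model}
h(x)=\sum_{k\in\mathcal K}w_k\varphi_k(x),\qquad w_k=\frac1N\sum_{j=1}^Ny^{(j)}\varphi_k(x^{(j)}).
\end{equation}

\begin{theorem}\label{thm:upper}
Consider an admissible system that has $\alpha>D$, or that is equivariant and has $\alpha>D/2$. Let $\epsilon,\delta\in(0,1/2)$. For suitable $R$ and $t$, independent of $n$, and
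\begin{equation}
N=2^{\cO(\epsilon^{-2}\log(1/\epsilon))}\log(1/\delta),
\end{equation}
the model \eqref{eq:model} has RMS error at most $\epsilon+2\epsilon_2$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
In an equivariant system, $f_i$ is $f_0$ composed with a translation of the parameters \cite[Section 3.2]{SB}. The uniform distribution is invariant under translations, so $V_i(R)$ and $\E|\nabla f_i|^2$ do not depend on $i$. Thus Theorem \ref{thm:local} or Proposition \ref{prop:summable} gives
\[
V_0(R)\le CR^{-c},\qquad\frac{\pi^2}4\sum_k|k|^2\hat f_k^2=\E|\nabla f_0|^2\le C,
\]
where $\hat f_k=\E[f_0\varphi_k]$. Therefore $\sum_{k\notin\mathcal K}\hat f_k^2\le CR^{-c}+C/t$. This is at most $\epsilon^2/4$ for some $R=\epsilon^{-\cO(1)}$ and $t=\cO(\epsilon^{-2})$. Moreover $|\mathcal K|\le(CR^{2D})^t$, and $|\varphi_k|\le2^{t/2}$ for $k\in\mathcal K$.

For $N$ as stated, Hoeffding's inequality and a union bound give two estimates with probability $1-\delta$. First, every entry of the empirical Gram matrix of the features is within $1/|\mathcal K|$ of its mean, so this matrix has norm at most $2$. Second, every weight computed from exact labels is within $\epsilon/(2\sqrt{|\mathcal K|})$ of $\hat f_k$. By the first estimate, the label errors move the weight vector by at most $\sqrt2\epsilon_2$. Adding the three errors proves the theorem.
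\end{proof}

In the equivariant case, the translates of this one model predict every observable $\sum_ic_iO_i$ with $\sum_i|c_i|\le1$ to the same accuracy.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Consider either
\begin{itemize}
\item[(a)] equivariant admissible systems with $0\le\alpha\le D/2$ and one qubit per site, or
\item[(b)] admissible systems with $0\le\alpha<D$ and two qubits per site.
\end{itemize}
There are positive $g,\kappa,\gamma,\lambda_0,\epsilon_0,c$, depending only on $\alpha$ and $D$, such that the following holds for all large $n$, with $q=1$ and $O$ a single-qubit Pauli operator. Let $\epsilon_2\in(0,1]$. Suppose that an algorithm reaches RMS error $\epsilon_0$ with probability at least $1/2$, for every system in the class and all labels of accuracy $\epsilon_2$. Then it uses
\begin{equation}
N\ge\frac{cn}{\log(3/\epsilon_2)}
\end{equation}
samples.
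\end{theorem}
\begin{proof}
Propositions \ref{prop:ising} and \ref{prop:lever} below give $e^{cn}$ systems whose functions $f_0$ are pairwise more than $2\epsilon_0$ apart in $L^2$. Let the labels be the true values rounded towards zero to multiples of $\epsilon_2$. Once the inputs and the algorithm's randomness are fixed, there are at most $(3/\epsilon_2)^N$ possible outputs. Each output is within $\epsilon_0$ of at most one of the functions. So the success probability, averaged over the systems, is at most $(3/\epsilon_2)^Ne^{-cn}$.
\end{proof}

\section{Hard systems}\label{sec:examples}

In this section $\varepsilon$ is a small coupling constant, independent of $n$. The constants $C,c$ depend only on $\alpha$ and $D$, and not on $\varepsilon$. We write $\phi(t)=t/\sqrt{1+t^2}$ for the expectation value of $X$ in the ground state of $-Z-tX$. This function is odd and $1$-Lipschitz, and $\phi'\ge2^{-3/2}$ on $[-1,1]$.

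\subsection{Equivariant Ising model with $\alpha=D/2$}

Let $J$ be real and symmetric with zero diagonal. Take $O_i=X_i$ and
\begin{equation}\label{eq:ising}
H_J(x)=-\sum_i(Z_i+x_iX_i)-\frac12\sum_{i,j}J_{ij}X_iX_j .
\end{equation}

\begin{lemma}\label{lem:isinggap}
If $\|J\|\le1/8$, then for every $x\in\R^n$ the Hamiltonian \eqref{eq:ising} has a unique ground state and a gap at least $1$.
\end{lemma}

The proof is in Appendix \ref{app:gap}. The lemma gives (A3), and (A2) holds because $\|H_J(x)\|\le3n$ on the cube.

\begin{lemma}\label{lem:response}
Let $J$ be translation invariant with $\|J\|\le\varepsilon\le1/8$, and put $\Sigma_J=\sum_jJ_{0j}\phi(x_j)$. For any translation invariant distribution of $x\in[-1,1]^n$,
\begin{equation}
\|f_0-\phi(x_0)-\phi'(x_0)\Sigma_J\|_{L^2}\le C\big(\varepsilon^2+\|\Sigma_J\|_{L^4}^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$ and put $F=x_i+\sum_jJ_{ij}X_j$. The sum rule gives $\|\tilde F\psi\|^2\le2\sum_jJ_{ij}^2\av{Z_j}\le2\varepsilon^2$. Write
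\[
H_J=H'+\Delta\pi-X_i\tilde F .
\]
Here $H'$ does not act on qubit $i$, $\pi$ projects onto the excited state of $-Z_i-\av FX_i$, and $\Delta\ge2$.

Let $A$ act on qubit $i$, and let $A_0$ be its expectation value in the state annihilated by $\pi$. Then $A-A_0=\pi(A-A_0)+(1-\pi)A\pi$. Since $\av{\tilde F}=0$, this gives
\begin{equation}\label{eq:AF}
|\av{A\tilde F}|\le3\|A\|\,\|\pi\psi\|\,\|\tilde F\psi\| .
\end{equation}
Resetting qubit $i$ to that state cannot lower the energy, so $\Delta\av\pi\le\av{X_i\tilde F}$. With \eqref{eq:AF} we get $\|\pi\psi\|\le C\varepsilon$.

Let $\sigma^-$ be the lowering operator in the eigenbasis of $\pi$. The identity $\av{[H_J,\sigma^-]}=0$ reads $\Delta\av{\sigma^-}=-\av{[X_i,\sigma^-]\tilde F}$, so $|\av{\sigma^-}|\le C\varepsilon^2$. The operator $X_i-\phi(\av F)$ is a combination of $\sigma^-$, its adjoint and $\pi$ with bounded coefficients. Therefore
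\[
|f_i-\phi(x_i+(Jf)_i)|\le C\varepsilon^2\qquad\text{for every }i .
\]
Applying $\phi$ entrywise, we get $|f-\phi(x)|\le C\varepsilon\sqrt n$, and then $|f-\phi(x+J\phi(x))|\le C\varepsilon^2\sqrt n$. By translation invariance, $\|f_0-\phi(x_0+\Sigma_J)\|_{L^2}\le C\varepsilon^2$. Taylor's theorem completes the proof.
\end{proof}

\begin{prop}\label{prop:ising}
For large $n$ there are at least $2^{n/4}$ equivariant admissible systems with $\alpha=D/2$ whose functions $f_0$ are pairwise at least a constant apart in $L^2$.
\end{prop}
\begin{proof}
Choose one representative $r$ of each pair $\{r,-r\}\subset\Lambda$ with $r\ne-r$. For large $n$ there are $n'\ge n/4$ of them. Given $y\in\R^{n'}$, put $J_{i,i\pm r}=\varepsilon y_r/(2\sqrt{n'})$ and set the other entries to zero. The eigenvalues of $J$ are $\varepsilon\sum_ry_r\cos(k\cdot r)/\sqrt{n'}$, where $k$ runs over the $n$ lattice momenta.

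Let $\mathcal Y$ be the set of $y$ with all $|y_r|\le1$ and $\|J\|\le\varepsilon$. For $y\in\mathcal Y$ we have $|J_{ij}|\le n^{-1/2}\le\diam(\{i,j\})^{-D/2}$, so the system is admissible.

The set $\mathcal Y$ is an intersection of at most $5n'$ symmetric slabs, each of standard Gaussian measure at least $1/2$. By Lemma \ref{lem:tools}(d), its measure is at least $2^{-5n'}$. A ball of radius $\sqrt{n'}/128$ has Gaussian measure at most $(2\pi)^{-n'/2}$ times its volume, hence at most $(\sqrt e/128)^{n'}\le2^{-6n'}$. So a maximal $\sqrt{n'}/128$-separated subset of $\mathcal Y$ has at least $2^{n'}$ points.

The variables $\phi(x_j)$ are independent, centred and bounded. Hence $\|\Sigma_J\|_{L^4}\le C\varepsilon$, and $\|\Sigma_J-\Sigma_{J'}\|_{L^2}\ge c\varepsilon$ for distinct points of the subset. By Lemma \ref{lem:response}, the functions $f_0$ are at least $c\varepsilon-C\varepsilon^2$ apart. We fix $\varepsilon$ small enough.
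\end{proof}

The same model shows that Theorem \ref{thm:upper} cannot hold for all distributions when $\alpha<D$.

\begin{prop}\label{prop:correlated}
Let $0\le\alpha<D$. For large $n$ there is a translation invariant distribution of $x$ under which equivariant admissible systems need $cn^{1-\alpha/D}/\log(3/\epsilon_2)$ samples, in the sense of Theorem \ref{thm:lower}.
\end{prop}
\begin{proof}
Choose $M=\lfloor n^{1-\alpha/D}/4\rfloor$ momenta $k$ such that the $2M$ momenta $\pm k$ are distinct. For signs $s_k$ and $i\ne j$, put $J_{ij}=\frac\varepsilon n\sum_ks_k\cos(k\cdot(i-j))$. Then $|J_{ij}|\le n^{-\alpha/D}$ and $\|J\|\le\varepsilon$. The eigenvalue $\hat J_k$ at a chosen momentum is within $\varepsilon/4$ of $\varepsilon s_k/2$.

Draw one of the chosen $k$ and a phase $\vartheta$ uniformly, and define $x$ by $\phi(x_j)=\frac12\cos(k\cdot j+\vartheta)$. Then $\Sigma_J=\frac12\hat J_k\cos\vartheta$. Let $s$ range over the code of Lemma \ref{lem:tools}(e). Lemma \ref{lem:response} gives $e^{M/8}$ functions that are pairwise $c\varepsilon-C\varepsilon^2$ apart, and the proof of Theorem \ref{thm:lower} applies.
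\end{proof}

\subsection{Gapped lever with $\alpha<D$}

For $\alpha>D/2$, the direct couplings of one qubit are too weak to sense the fluctuations of distant parameters. We now carry these fluctuations to the origin through all the intermediate scales.

\begin{prop}\label{prop:lever}
Let $0\le\alpha<D$. For large $n$ there are at least $e^{n/32}$ admissible systems with two qubits per site whose functions $f_0$ are pairwise at least a constant apart in $L^2$.
\end{prop}

\subsubsection{Hamiltonian}

Each site has an upper qubit, with Pauli operators $X_i,Z_i$, and a lower qubit, with $X_i',Z_i'$. We take $O_i=X_i$. List the sites by increasing distance from $0$. Cut an initial part of the list into consecutive shells $\Lambda_0=\{0\},\Lambda_1,\dots,\Lambda_K$ with $|\Lambda_k|=2^k$, taking $K$ as large as possible. Then $M=2^K\ge n/4$, and $\Lambda_k$ lies within distance $C2^{k/D}$ of the origin.

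The lever has layers $\mathcal L_0,\dots,\mathcal L_K$. The layer $\mathcal L_0$ is the upper qubit at $0$. For $k\ge1$, the layer $\mathcal L_k$ consists of the lower qubits of $\Lambda_k$. Set
\begin{equation}
\zeta=\tfrac13(1-\alpha/D),\qquad t_k=\min(k,K-k),\qquad w_k=2^{-(k+\zeta t_k)/2},\qquad J_k=2^{-k+2\zeta t_k}.
\end{equation}
The weights decrease from $w_0=1$ to $w_K=M^{-1/2}$. For $u\in\mathcal L_k$ and $v\in\mathcal L_{k+1}$, let $P_{uv}$ project onto the vector $w_{k+1}\ket{1_u0_v}-w_k\ket{0_u1_v}$. Define
\begin{equation}
H_{\rm lev}=\sum_{k<K}J_k\sum_{u\in\mathcal L_k,\,v\in\mathcal L_{k+1}}P_{uv}.
\end{equation}
For every real $z$, this operator annihilates the product state in which each qubit of $\mathcal L_k$ is proportional to $\ket0+zw_k\ket1$. For $s\in\{\pm1\}^{\Lambda_K}$ put
\[
Q=M^{-1/2}\sum_{j\in\Lambda_K}s_jX_j,\qquad Y=M^{-1/2}\sum_{j\in\Lambda_K}X_j' .
\]
Up to the constant that makes it traceless, our Hamiltonian is
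\begin{equation}
H_s(x)=H_{\rm lev}-\sum_{i\ne0}(Z_i+x_iX_i)-\sum_{i\notin\Lambda_1\cup\dots\cup\Lambda_{K-1}}Z_i'-\varepsilon QY .
\end{equation}
Condition (A1) holds because $J_k\le2^{-k\alpha/D}$ and the couplings in $QY$ are at most $4/n$. Condition (A2) holds because $\|QY\|\le M$ and
\[
\|H_{\rm lev}\|\le\sum_kJ_k2^{2k+1}\le2\sum_{k\le K}2^{k+2\zeta(K-k)}\le CM .
\]

\subsubsection{Rigidity}

\begin{lemma}\label{lem:rigid}
Fix $z\in\R$. For $u\in\mathcal L_k$, let $\pi_u$ project onto the state orthogonal to $\ket0+zw_k\ket1$, and let $\hat N_k=\sum_{u\in\mathcal L_k}\pi_u$. Then, uniformly in $z$ and $K$,
\begin{equation}
\sum_{k=0}^K\hat N_k\le C(\hat N_K+H_{\rm lev}).
\end{equation}
\end{lemma}
\begin{proof}
Take $u\in\mathcal L_k$ and $v\in\mathcal L_{k+1}$, and write $w=w_k$, $w'=w_{k+1}$. A two-qubit vector in the kernel of $P_{uv}$ has the form $\Phi=a_0\ket{00}+a_1(w\ket{10}+w'\ket{01})+a_2ww'\ket{11}$. It satisfies
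\[
\frac{\|\pi_u\Phi\|^2}{w^2}=\frac{|a_1-za_0|^2+w'^2|a_2-za_1|^2}{1+z^2w^2}.
\]
Exchanging $w$ and $w'$ on the right gives $\|\pi_v\Phi\|^2/w'^2$, which is at least as large because $w\ge w'$. Now let $\Phi$ be any vector of the whole system. Applying this comparison to $(1-P_{uv})\Phi$ gives
\begin{equation}\label{eq:link}
\frac{\|\pi_u\Phi\|}{w_k}\le\frac{\|\pi_v\Phi\|}{w_{k+1}}+\frac{2\|P_{uv}\Phi\|}{w_{k+1}}.
\end{equation}
Let $\rho_k$ be the root mean square of $\|\pi_u\Phi\|/w_k$ over $u\in\mathcal L_k$, so that $\langle\Phi,\hat N_k\Phi\rangle=2^{-\zeta t_k}\rho_k^2$. We take the root mean square of \eqref{eq:link} over the $2^{2k+1}$ pairs $(u,v)$. Since $w_{k+1}^2J_k2^{2k+1}\ge2^{\zeta t_k-1}$, Minkowski's inequality gives
\[
\rho_k\le\rho_{k+1}+3\cdot2^{-\zeta t_k/2}\langle\Phi,H_{\rm lev}\Phi\rangle^{1/2}.
\]
The sum $\sum_k2^{-\zeta t_k/2}$ is bounded independently of $K$, and $\rho_K^2=\langle\Phi,\hat N_K\Phi\rangle$. So $\rho_k^2\le C\langle\Phi,(\hat N_K+H_{\rm lev})\Phi\rangle$ for every $k$. Multiplying by $2^{-\zeta t_k}$ and summing proves the lemma.
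\end{proof}

\subsubsection{Gap and response}

\begin{proof}[Proof of Proposition \ref{prop:lever}]
Let $x$ be any real vector. The mean-field equations
\begin{equation}\label{eq:mf}
\bar Q=M^{-1/2}\sum_{j\in\Lambda_K}s_j\,\phi\big(x_j+\varepsilon s_j\bar Y/\sqrt M\big),\qquad\bar Y=\sqrt M\,\phi\big(\varepsilon\bar Q/\sqrt M\big)
\end{equation}
have a solution, because both right sides are $\varepsilon$-Lipschitz. Put $Q_*=Q-\bar Q$ and $Y_*=Y-\bar Y$. After shifting the energy by a constant,
\[
H_s(x)=H_*-\varepsilon Q_*Y_*,\qquad H_*=H_{\rm lev}+\sum_{u\notin\mathcal L_0\cup\dots\cup\mathcal L_{K-1}}\Delta_u\pi_u .
\]
Here $\pi_u$ projects onto the excited state of qubit $u$ in its mean field, and $\Delta_u\ge2$. On $\mathcal L_K$ these are the projectors of Lemma \ref{lem:rigid}, with
\begin{equation}\label{eq:z}
z=\frac{\varepsilon\bar Q}{1+\sqrt{1+\varepsilon^2\bar Q^2/M}} .
\end{equation}
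Define $\pi_u$ on the other layers with the same $z$. Let $\hat N$ be the sum of all the $\pi_u$, and let $\Omega$ be the product state that it annihilates. Then $H_*\Omega=0$, and Lemma \ref{lem:rigid} gives $H_*\ge c_1\hat N$ for a constant $c_1>0$. By \eqref{eq:mf}, both $Q_*$ and $Y_*$ have mean zero in $\Omega$.

\emph{Gap.} Define $\|\Phi\|_+^2=\langle\Phi,(\hat N+1)\Phi\rangle$. In the eigenbases of the $\pi_u$ we can write
\[
Q_*=A+A^\dagger+M^{-1/2}\sum_jd_j\pi_j,\qquad A=M^{-1/2}\sum_jd_j'\sigma_j^-,\qquad|d_j|\le2,\quad|d'_j|\le1 .
\]
Cauchy--Schwarz gives $M^{-1/2}\sum_j\|\pi_j\Phi\|\le\langle\Phi,\hat N\Phi\rangle^{1/2}$, and we have $[A,A^\dagger]\le1$. So $\|Q_*\Phi\|\le4\|\Phi\|_+$. The same holds for $Y_*$, and thus
\begin{equation}\label{eq:rel}
|\langle\Phi',Q_*Y_*\Phi\rangle|\le16\|\Phi'\|_+\|\Phi\|_+ .
\end{equation}
For $\Phi\perp\Omega$ we have $\langle\Phi,H_*\Phi\rangle\ge\frac{c_1}2\|\Phi\|_+^2$. If $\varepsilon\le c_1/64$, it follows that $\langle\Phi,H_s\Phi\rangle\ge\frac{c_1}4\|\Phi\|_+^2$, whereas $\langle\Omega,H_s\Omega\rangle=0$. By the min-max principle the ground state is unique, its energy $E_*$ is at most $0$, and the gap is at least $c_1/4$.

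A field $\lambda_iO_i$ with $i\ne0$ only shifts $x_i$. The single field at the origin changes the gap by at most twice its strength. So (A3) holds with $\lambda_0=c_1/16$ and $\gamma=c_1/8$.

\emph{Response.} Write the unnormalised ground state as $\Omega+\Theta$ with $\Theta\perp\Omega$. For every $\Phi\perp\Omega$, the eigenvalue equation gives
\begin{equation}\label{eq:eig}
\langle\Phi,(H_*-E_*)\Theta\rangle=\varepsilon\langle\Phi,Q_*Y_*(\Omega+\Theta)\rangle .
\end{equation}
Taking $\Phi=\Theta$ and using \eqref{eq:rel}, we get $\|\Theta\|_+\le C\varepsilon$.

Next let $\bar O=\langle\Omega,O\Omega\rangle$ and take $\Phi=(H_*-E_*)^{-1}(O-\bar O)\Omega$, with the inverse on $\Omega^\perp$. Then $\|\Phi\|_+\le C$. The operator $H_*$ does not couple the upper qubits of $\Lambda_K$ to any others, so these qubits are in the same state in $\Phi$ as in $\Omega$. Hence $\langle\Phi,Q_*Y_*\Omega\rangle=0$. Now \eqref{eq:rel} and \eqref{eq:eig} give $|\langle(O-\bar O)\Omega,\Theta\rangle|\le C\varepsilon^2$. We conclude that $|f_0-\bar O|\le C\varepsilon^2$.

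Put $\Sigma_s=M^{-1/2}\sum_js_j\phi(x_j)$. By \eqref{eq:mf}, $|\bar Q-\Sigma_s|\le\varepsilon|\bar Y|\le\varepsilon^2|\bar Q|$. Since $w_0=1$, we have $\bar O=2z/(1+z^2)$, and \eqref{eq:z} gives $|\bar O-\varepsilon\bar Q|\le C|\varepsilon\bar Q|^3$. For uniform $x$ the sixth moment of $\Sigma_s$ is bounded. Therefore
\begin{equation}
\|f_0-\varepsilon\Sigma_s\|_{L^2}\le C\varepsilon^2 .
\end{equation}
Let $s$ range over the code of Lemma \ref{lem:tools}(e), which has at least $e^{M/8}\ge e^{n/32}$ words. For distinct words, $\|\Sigma_s-\Sigma_{s'}\|_{L^2}^2\ge\E\phi(x_j)^2=1-\pi/4$. So the functions $f_0$ are pairwise at least $c\varepsilon-C\varepsilon^2$ apart, and we fix $\varepsilon$ small enough.
\end{proof}

\section{Conclusions and outlook}

For admissible two-body systems with uniformly distributed parameters, the critical exponent for learning is $D$ without symmetry and $D/2$ with translation equivariance. Between these values a gapped system can have sites that depend on the whole sample. Theorem \ref{thm:local} shows that such sites are rare, so an equivariant system has none.

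Several questions remain. We have not decided the case $\alpha=D$ without symmetry. We do not know whether Theorem \ref{thm:local} holds without extensivity, without the fields in (A3), or with three-body interactions. Our lower bounds concern labels of one observable, and they do not cover classical shadows, which supply data at all $n$ sites in each sample. They are also worst-case bounds over the couplings. In particular, they do not rule out efficient learning for a specific interaction with $\alpha\le D/2$, such as the Coulomb potential in three dimensions.

\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:tools}
Let $\Psi(v)=\sup_{y\in\mathcal F}y\cdot v$ for a non-empty set $\mathcal F\subseteq[-1,1]^n$. Let $z$ be a vector of independent uniform signs, and let $\xi$ denote standard Gaussian vectors.
\begin{itemize}
\item[(a)] Let $Y_1,\dots,Y_r$ be centred functions of independent variables. If changing the $j$th variable changes each $Y_a$ by at most $2c_j$, then $\E\max_aY_a\le(2\log r\sum_jc_j^2)^{1/2}$.
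\item[(b)] For every matrix $A$ with $n$ rows, $\E\Psi(A\xi)\le\|A\|\,\E\Psi(\xi)$. For every $t>0$, $\E\Psi(\xi)\le t\,\E\Psi(z)+n/t$.
\item[(c)] If $F:[-1,1]^k\to\R^n$ is continuously differentiable and $x$ is uniform, then
\[
\E\Psi(F-\E F)\le\frac\pi2\,\E\Psi\big(\nabla F(x)P(x)\xi\big),
\]
where $\xi$ is independent of $x$ and $P(x)$ is diagonal with entries in $[0,1]$.
\item[(d)] The standard Gaussian measure of a finite intersection of slabs $\{y:|v_j\cdot y|\le1\}$ is at least the product of their measures.
\item[(e)] There are at least $e^{M/8}$ words in $\{\pm1\}^M$ with pairwise Hamming distance at least $M/4$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) combines the bounded differences estimate with the maximal inequality for sub-Gaussian variables \cite{BLM}. The first claim of (b) is the Sudakov--Fernique comparison \cite{LT}. For the second, split each $\xi_i$ according to whether $|\xi_i|\le t$. The contraction principle \cite{LT} bounds the first part, and $\E[|\xi_i|\mathbf 1(|\xi_i|>t)]\le1/t$ bounds the second.

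Pisier's inequality \cite[Theorem 2.2]{Pisier} states that $\E\Psi(G(\xi')-\E G)\le\E\Psi(\frac\pi2\nabla G(\xi')\xi)$ for convex $\Psi$, locally Lipschitz $G$ and independent $\xi,\xi'$. Part (c) follows on writing $x_a=\operatorname{erf}(\xi'_a/\sqrt2)$, whose derivative lies in $[0,1]$. Part (d) is \v{S}id\'ak's inequality \cite{Sidak}. Part (e) is the Gilbert--Varshamov bound: by Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all words.
\end{proof}

\section{Spectral gap of the Ising model}\label{app:gap}

\begin{proof}[Proof of Lemma \ref{lem:isinggap}]
We work in the eigenbasis of the $X_i$, labelled by $s\in\{\pm1\}^n$. Let $A=(J+1/8)^{1/2}$, so that $\|A\|^2\le1/4$, and put $V(s)=x\cdot s+\frac12|As|^2$. Up to a constant, $H_J=-\sum_iZ_i-V$.

For $0<\tau\le1$ consider the transfer matrix $T=e^{\tau\sum_iZ_i}e^{\tau V}$. It has positive entries and is similar to a positive definite matrix. Let $\Lambda_0>\Lambda_1$ be its two largest eigenvalues. We show that $\Lambda_1/\Lambda_0\le e^{-\tau}$. Letting $\tau\to0$ then proves the lemma. Below, $C'$ may depend on everything except the number $k$ of time steps.

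For a function $G$ on $\{\pm1\}^n$, the ratio $(T^kG)(s_0)/(T^k1)(s_0)$ is the mean of $G(s_k)$ under the weight
\[
\prod_{t=1}^k\exp\big(\beta_\tau s_{t-1}\cdot s_t+\tau V(s_t)\big),\qquad\tanh\beta_\tau=e^{-2\tau}.
\]
Introduce standard Gaussian fields $\varphi=(\varphi_1,\dots,\varphi_k)$ through $e^{\tau|As_t|^2/2}=\E\,e^{\sqrt\tau\,\varphi_t\cdot As_t}$. Given $\varphi$, the spins form $n$ independent Ising chains in external fields. Each is a Markov chain in which the conditional mean of $s_{i,t}$ is $\tanh(\beta_\tau s_{i,t-1}+h_{i,t})$, for some $h_{i,t}$ that does not depend on $s_0$. This is an affine function of $s_{i,t-1}=\pm1$ with slope in $[0,e^{-2\tau}]$. Hence the covariance of $s_{i,t}$ and $s_{i,t'}$ lies in $[0,e^{-2\tau|t-t'|}]$. Likewise, changing $s_0$ changes the mean $m_{i,t}(\varphi)$ of $s_{i,t}$ by at most $2e^{-2\tau t}$.

We use the weighted norm $\|\varphi\|_*^2=\sum_te^{2\tau t}|\varphi_t|^2$. In this norm the conditional covariance matrix $\mathsf C$ has operator norm at most $\sum_{r\in\mathbb Z}e^{-\tau|r|}\le3/\tau$. The map $u(\varphi)=\sqrt\tau Am(\varphi)$ has derivative $\tau A\mathsf CA$, so it is $3/4$-Lipschitz. The same is true in the unweighted norm. The marginal density of $\varphi$ is proportional to $e^{-S}$ with $\nabla S=\varphi-u(\varphi)$. It is therefore strongly log-concave, and it is the limiting law of the diffusion $d\varphi=-\nabla S\,dr+\sqrt2\,dB_r$.

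Take two initial configurations $s_0$ and $s_0'$, with corresponding maps $m,m'$ and $u,u'$. For all $\varphi$ we have $\|m(\varphi)-m'(\varphi)\|_*\le C'$. Run the two diffusions from the same point with the same noise. Then
\[
\frac d{dr}\|\varphi-\varphi'\|_*\le-\frac14\|\varphi-\varphi'\|_*+C' .
\]
So the two limiting laws have a coupling with $\|\varphi-\varphi'\|_*\le C'$, and thus $\|m(\varphi)-m'(\varphi')\|_*\le C'$. In particular, the conditional means at time $k$ differ by at most $C'e^{-\tau k}$. Given $\varphi$, the mean of $G(s_k)$ is a fixed multilinear function of these means. Therefore
\[
\left|\frac{(T^kG)(s_0)}{(T^k1)(s_0)}-\frac{(T^kG)(s_0')}{(T^k1)(s_0')}\right|\le C'e^{-\tau k}.
\]
Let $G$ be a real eigenvector for $\Lambda_1$. It is orthogonal to the positive left eigenvector for $\Lambda_0$, so we can choose $s_0,s_0'$ with $G(s_0)>0>G(s_0')$. Since $T^k1\le C'\Lambda_0^k$, the left side is at least $(\Lambda_1/\Lambda_0)^k/C'$. Letting $k\to\infty$ gives $\Lambda_1/\Lambda_0\le e^{-\tau}$.
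\end{proof}

\begin{thebibliography}{99}
\bibitem{Huang} H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill. ``Provably efficient machine learning for quantum many-body problems''. Science \textbf{377} (2022). arXiv:2106.12627.
\bibitem{Lewis} L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, and J. Preskill. ``Improved machine learning algorithm for predicting ground state properties''. Nat. Commun. \textbf{15}, 895 (2024).
\bibitem{Onorati} E. Onorati, C. Rouz\'e, D. Stilck Fran\c{c}a, and J. D. Watson. ``Efficient learning of ground \& thermal states within phases of matter'' (2023). arXiv:2301.12946.
\bibitem{Wanner} M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, and A. Gheorghiu. ``Predicting ground state properties: constant sample complexity and deep learning algorithms'' (2024). arXiv:2405.18489.
\bibitem{SB} \v{S}. \v{S}m\'id and R. Bondesan. ``Efficient learning of long-range and equivariant quantum systems'' (2023). arXiv:2312.17019.
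\bibitem{SB2} \v{S}. \v{S}m\'id and R. Bondesan. ``Accurate learning of equivariant quantum systems from a single ground state'' (2024). arXiv:2405.12309.
\bibitem{HK} M. B. Hastings and T. Koma. ``Spectral gap and exponential decay of correlations''. Commun. Math. Phys. \textbf{265}, 781 (2006).
\bibitem{WH} Z. Wang and K. R. A. Hazzard. ``Locality of gapped ground states in systems with power-law decaying interactions'' (2022). arXiv:2208.13057.
\bibitem{Li} K. Li. ``Local observable errors from truncating interaction tails in gapped quantum lattice systems'' (2026). arXiv:2608.15576.
\bibitem{Capel} \'A. Capel, T. M\"obus, and K. Schmidt-Brauns. ``Local ground-state stability under distant perturbations and weak errors in long-range quantum systems'' (2026). arXiv:2612.06286.
\bibitem{LW} M. Lemm and T. Wessel. ``Enhanced Lieb-Robinson bounds for commuting long-range interactions'' (2024). arXiv:2411.19241.
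\bibitem{KAAV} T. Kuwahara, I. Arad, L. Amico, and V. Vedral. ``Local reversibility and entanglement structure of many-body ground states''. Quantum Sci. Technol. \textbf{2}, 015005 (2017).
\bibitem{BM} A. Basak and S. Mukherjee. ``Universality of the mean-field for the Potts model''. Probab. Theory Relat. Fields \textbf{168}, 557 (2017).
\bibitem{Eldan} R. Eldan. ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations''. Geom. Funct. Anal. \textbf{28}, 1548 (2018).
\bibitem{AW} M. Aizenman and J. Wehr. ``Rounding effects of quenched randomness on first-order phase transitions''. Commun. Math. Phys. \textbf{130}, 489 (1990).
\bibitem{ASW} F. C. Alcaraz, S. R. Salinas, and W. F. Wreszinski. ``Anisotropic ferromagnetic quantum domains''. Phys. Rev. Lett. \textbf{75}, 930 (1995).
\bibitem{GW} C.-T. Gottstein and R. F. Werner. ``Ground states of the infinite $q$-deformed Heisenberg ferromagnet'' (1995). arXiv:cond-mat/9501123.
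\bibitem{BB} R. Bauerschmidt and T. Bodineau. ``A very simple proof of the LSI for high temperature spin systems''. J. Funct. Anal. \textbf{276}, 2582 (2019).
\bibitem{ES} B. Efron and C. Stein. ``The jackknife estimate of variance''. Ann. Statist. \textbf{9}, 586 (1981).
\bibitem{LMN} N. Linial, Y. Mansour, and N. Nisan. ``Constant depth circuits, Fourier transform, and learnability''. J. ACM \textbf{40}, 607 (1993).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. ``Concentration inequalities''. Oxford University Press (2013).
\bibitem{LT} M. Ledoux and M. Talagrand. ``Probability in Banach spaces''. Springer (1991).
\bibitem{Pisier} G. Pisier. ``Probabilistic methods in the geometry of Banach spaces''. Lecture Notes in Mathematics \textbf{1206}, 167. Springer (1986).
\bibitem{Sidak} Z. \v{S}id\'ak. ``Rectangular confidence regions for the means of multivariate normal distributions''. J. Amer. Statist. Assoc. \textbf{62}, 626 (1967).
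\end{thebibliography}

\end{document}
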